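# Recalibration from $n$ Samples: The Optimal Remainder Is $n^{-2/(k+2)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Berta, Holzmüller, Jordan and Bach showed that the refinement error of a classifier is the smallest risk reachable by post-processing. Their minimizer is calibrated and is no worse than any competing map, but computing it requires the data distribution. We prove a sharp finite-sample version with no assumption on that distribution. Given $n$ samples with $k$ classes, a bounded proper loss and any competing map, we construct a deterministic map whose expected risk exceeds the competitor's by $O(n^{-2/(k+2)})$. Its calibration error obeys the same bound, simultaneously for all bounded proper losses. A matching lower bound holds, and both constants are independent of $k$ and $n$. As a consequence, every term in the loss decomposition of the recalibrated classifier can be estimated at this rate. We also show that, with three or more classes, no sample size allows the risk guarantee to hold for all losses at once.

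## 1 Introduction

The risk of a probabilistic classifier $f$ under a proper loss is the sum of a calibration error and a refinement error. The main theorem of Berta et al. (2025) identifies the refinement error with $\min_g \mathrm{Risk}(g\circ f)$, the minimum being attained by $g^*(q)=\mathbb E[Y\mid f(X)=q]$. This justifies training for refinement and calibrating afterwards: calibration error can be removed at no cost in risk, and the loss that remains is refinement.

That theorem concerns a known distribution. In practice, one fits a map $g$ on a validation set, for instance by temperature scaling. The risk of $g\circ f$ is then only an upper bound on its refinement error, and an unknown amount of calibration error remains. Predicting the class frequencies would remove this error but discard the classifier. We ask how accurately $n$ samples allow one to remove it *without increasing the risk*.

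In Section 3, we show that the answer is $n^{-2/(k+2)}$, up to absolute constants and with no logarithmic factor. Neither the distribution nor the loss needs any smoothness. We deduce two-sided estimators of all terms in the decomposition, and recover the variational formula as $n\to\infty$. We also identify a property of $g^*$ that cannot be learned together with calibration when $k\ge3$: being harmless for every proper loss at once.

In Section 4, we describe the method. It rounds the competitor to finitely many cells and then merges cells over several rounds. The key geometric fact is that predictions lying near a sharp bend of *any* bounded entropy can be merged into few cells at little cost for the loss of interest. All proofs are in the appendices.

## 2 Related work

**Decompositions of proper scores.** Bröcker (2009) established the decomposition for general proper losses. Błasiok et al. (2023) related calibration to the gain from post-processing, and Berta et al. (2025) proved the exact variational formula. Berta et al. (2026) extended it to convex divergences. Their cross-validated estimator bounds the calibration error from below in expectation, so it cannot show that this error is small.

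**Recalibration from samples.** Distribution-free guarantees for binning appear in Kumar et al. (2019) and Gupta et al. (2020). For the binary Brier score, Sun et al. (2023) obtain a rate close to $n^{-2/3}$ under conditions on $g^*$. Online recalibration without loss of accuracy goes back to Kuleshov and Ermon (2017); Hu et al. (2026) treat binary outcomes and Lipschitz proper losses. Foster and Hart (2026) and Fichtl et al. (2026) study the related problem of matching the refinement score of a binned forecaster.

**General bounded losses.** The closest rates we know come from online learning. Hu and Wu (2024) control the supremum of the calibration error over bounded proper losses for binary outcomes. The swap regret bound of Fishelson et al. (2025), applied to loss vectors in $\mathbb R^k$, covers one fixed loss.

| Result | Classes | Calibrated for | Predictions | Rate |
|---|---|---|---|---|
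| Hu and Wu (2024) | $2$ | all bounded losses | randomized | $O(n^{-1/2}\log n)$ |
| Fishelson et al. (2025) | fixed $k$ | one bounded loss | randomized | $\tilde O(n^{-2/(k+3)})$ |
| Theorem 3.1 | all $k$ | all bounded losses | deterministic | $\Theta(n^{-2/(k+2)})$ |

The first two results allow adversarial sequences. Ours concerns independent samples, and both of its bounds include the requirement that risk be preserved.

**Convex approximation.** Approximating a convex body by projecting exterior points onto it is due to Dudley (1974) and Bronshtein and Ivanov (1975). Arya et al. (2012) combine this construction with sampling. Randomized rounding onto an approximating polytope is used by Fishelson et al. (2025). We borrow these ideas, and our lower bound uses Assouad's method. To our knowledge, the merging scheme and the covering result behind it (Lemma A.2) are new.

## 3 Calibration-refinement decomposition from samples

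**Notation.** Let $\Delta$ be the probability simplex in $\mathbb R^k$, $k\ge2$. The label $Y\in\{e_1,\dots,e_k\}$ is one-hot, $f:\mathcal X\to\Delta$ is measurable, and $\mathbf 1=(1,\dots,1)$. Losses and post-processing maps are Borel. We write
$$r_n=n^{-2/(k+2)}.$$
The letter $c$ denotes absolute constants that may change from line to line. Polynomial factors in $k$ are absorbed into $c^k$.

### 3.1 Proper losses

A loss assigns to each prediction $q\in\Delta$ a vector $\ell(q)$, and its expected value under $p\in\Delta$ is $\ell(q,p)=\langle\ell(q),p\rangle$. It is *proper* if $\ell(p,p)\le\ell(q,p)$ for all $p,q$. Its entropy is $H_\ell(p)=\ell(p,p)$ and its divergence is $d_\ell(q,p)=\ell(q,p)-H_\ell(p)$.

Let $\mathcal L$ be the set of proper losses with values in $[0,1]$. It contains half the Brier score, the classification error, and all cost-sensitive errors with costs in $[0,1]$.

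For $\ell\in\mathcal L$, let $\mathcal A_\ell\subset[0,1]^k$ be the closed convex hull of its loss vectors. Then $H_\ell(x)=\min_{a\in\mathcal A_\ell}\langle a,x\rangle$ on $\Delta$, and this formula extends $H_\ell$ to $\mathbb R^k$.

The *regret* at $p$ of an element $a$ of a compact convex set $\mathcal A$ is $\max_{a'\in\mathcal A}\langle a-a',p\rangle$. For $\mathcal A=\mathcal A_\ell$, it is a convex function of $p$ and is 1-Lipschitz for $\|\cdot\|_1$. The regret of $\ell(q)$ at $p$ is $d_\ell(q,p)$, so $d_\ell(q,p)\le\min\{1,\|p-q\|_1\}$.

### 3.2 Decompositions

Put $C=\mathbb E[Y\mid f(X)]$ and $\mathrm{Risk}_\ell(f)=\mathbb E\,\ell(f(X),Y)$. Calibration error, refinement error, uncertainty and sharpness are
$$\mathcal K_\ell(f)=\mathbb E\,d_\ell(f(X),C),\quad \mathcal R_\ell(f)=\mathbb E H_\ell(C),\quad \mathcal U_\ell=H_\ell(\mathbb EY),\quad \mathcal S_\ell(f)=\mathcal U_\ell-\mathcal R_\ell(f).$$
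Berta et al. (2025) prove that, for every proper loss,
$$\mathcal R_\ell(f)=\min_h\mathrm{Risk}_\ell(h\circ f),\qquad \mathcal K_\ell(f)=\mathrm{Risk}_\ell(f)-\min_h\mathrm{Risk}_\ell(h\circ f).\tag{1}$$
The minima are over measurable $h:\Delta\to\Delta$ and are attained by $g^*$. Likewise, $\mathcal U_\ell$ is the smallest risk of a constant prediction.

### 3.3 A finite-sample variational formulation

A *recalibration rule* receives a map $g:\Delta\to\Delta$, called the *competitor*, and $n$ independent copies of $(f(X),Y)$. It may use internal randomness, and it returns a map $\hat g:\Delta\to\Delta$. Risks of $\hat g\circ f$ are population quantities computed with $\hat g$ fixed. We write $\mathbf E$ for expectation over the sample and the internal randomness.

**Theorem 3.1.** *There is an absolute constant $A$ such that the following holds for all $k\ge2$ and $n\ge1$.*

*(a) For every $\ell_0\in\mathcal L$, there is a recalibration rule such that, for every distribution, every classifier $f$ and every competitor $g$,*
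$$\mathbf E\,\mathrm{Risk}_{\ell_0}(\hat g\circ f)\le\mathrm{Risk}_{\ell_0}(g\circ f)+Ar_n,\tag{2}$$
$$\mathbf E\sup_{\ell\in\mathcal L}\Big[\mathrm{Risk}_\ell(\hat g\circ f)-\min_h\mathrm{Risk}_\ell(h\circ\hat g\circ f)\Big]\le Ar_n.\tag{3}$$
*The map $\hat g$ takes finitely many values, and all their coordinates are at least $1/(n+k)$.*

*(b) There is a loss $\ell_0\in\mathcal L$, depending only on $k$, for which no rule satisfies both (2) and (3) on all distributions with $10^{-6}$ in place of $A$. This remains true if $g$ is the identity, if (3) is required only for $\ell=\ell_0$, and if $\hat g$ may randomize its predictions.*

By (1), the bracket in (3) is $\mathcal K_\ell(\hat g\circ f)$. The map $g^*$ satisfies both inequalities with remainder zero, and the theorem gives the order of the price of not knowing the distribution.

Some competitor has to be supplied, because no learner approaches the Bayes risk at a distribution-free rate (Devroye et al., 1996, Chapter 7). It can be the output of any learning method.

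**Corollary 3.2.** *Take three independent samples of size $n$. Fit a map $g_n$ on the first by any method. Apply Theorem 3.1(a) to $g_n$ on the second, and put $F=\hat g\circ f$. Let $\widehat{\mathrm{Risk}}$ denote empirical risk on the third.*

*(a) For every $\ell\in\mathcal L$, each of the following approximations has mean absolute error at most $(A+4)r_n$, where $q$ ranges over constant predictions:*
$$\mathcal R_\ell(F)\approx\widehat{\mathrm{Risk}}_\ell(F),\qquad \mathcal K_\ell(F)\approx0,$$
$$\mathcal S_\ell(F)\approx\min_q\widehat{\mathrm{Risk}}_\ell(q)-\widehat{\mathrm{Risk}}_\ell(F),\qquad \mathcal U_\ell\approx\min_q\widehat{\mathrm{Risk}}_\ell(q).$$

*(b) We have*
$$0\le\mathbf E\,\mathrm{Risk}_{\ell_0}(F)-\mathcal R_{\ell_0}(f)\le\mathbf E\,\mathbb E\|g_n(f(X))-C\|_1+Ar_n.$$

If $g_n$ is a universally consistent regression estimate (Stone, 1977), the right side in (b) tends to zero for every distribution. The procedure then attains the minimum in (1) in the limit, while (a) holds at every sample size.

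The logloss is unbounded, but it can be included at the cost of one logarithm.

**Corollary 3.3.** *There is a recalibration rule that satisfies (3) and, for the logloss,*
$$\mathbf E\,\mathrm{Risk}_{\log}(\hat g\circ f)\le\mathrm{Risk}_{\log}(g\circ f)+c\,r_n\log(n+k),\qquad \mathbf E\,\mathcal K_{\log}(\hat g\circ f)\le c\,r_n\log(n+k).$$

Inequality (3) holds for all losses, whereas (2) concerns one loss chosen in advance. With three or more classes, (2) cannot be extended to all losses.

**Proposition 3.4.** *Let $k\ge3$ and $n\ge1$, and let the competitor be the identity. Suppose that a rule has expected Brier calibration error at most $1/400$ on every distribution. Then, for some distribution and some $\ell\in\mathcal L$,*
$$\mathbf E\,\mathrm{Risk}_\ell(\hat g\circ f)\ge\mathrm{Risk}_\ell(f)+1/100.$$

## 4 The method: round, then merge

### 4.1 The intuition

Roughly $\varepsilon^{-(k-1)/2}$ loss vectors approximate a bounded proper loss to accuracy $\varepsilon$. One can round the competitor to these vectors and estimate the label frequencies in each resulting cell to accuracy $\varepsilon$. This uses about $\varepsilon^{-(k+3)/2}$ samples.

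Such accuracy is needed only where an entropy bends sharply. A sharp bend occupies roughly a hypersurface of the simplex, which calls for only $\varepsilon^{-(k-2)/2}$ cells. This suggests that $\varepsilon^{-(k+2)/2}$ samples suffice.

There are two difficulties. The true cell means are unknown and may all lie near one bend, and the location of the bend depends on the loss $\ell$ in (3). We address both by merging cells whenever few loss vectors suffice for their confidence regions. We prove that the remaining cells are safe on average for every $\ell$. The merged cells are heavier, so their confidence regions shrink and the step can be repeated.

### 4.2 The procedure

Write $\mathcal A_0=\mathcal A_{\ell_0}$. A finite set $B\subset\mathcal A_0$ *$\eta$-covers* a nonempty compact convex set $D\subset\Delta$ if, at every $p\in D$, some $b\in B$ has regret at most $\eta$.

**Rounding.** Suppose that $B$ $\eta$-covers $D$, and let $a\in\mathcal A_0$. Then $\max_{p\in D}\min_{b\in B}\langle b-a,p\rangle\le\eta$. By the minimax theorem, some distribution on $B$ has a mean $\bar b$ satisfying
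$$\langle\bar b-a,p\rangle\le\eta\quad\text{for all }p\in D.\tag{4}$$

**Cells and tags.** We maintain a finite Borel partition of $\Delta$, the space of values of $f$. Cell $j$ has unknown probability $w_j$ and unknown mean label $C_j$, chosen arbitrarily in $\Delta$ if $w_j=0$. It carries a known *tag* $a_j\in\mathcal A_0$. The *tagged risk* $\sum_jw_j\langle a_j,C_j\rangle$ keeps track of the competitor's performance. A cell is either *active* or *frozen*. A frozen cell keeps its tag and has received its final prediction.

**One round.** A round has parameters $(m,\varepsilon,t)$ and treats the active cells as follows.

1. Draw $m$ fresh samples. Let $N_j$ be the number falling in cell $j$, and set
$$q_j=\frac{\mathbf 1+\text{sum of the labels in cell }j}{N_j+k},\qquad \hat w_j=\frac{N_j+1}{m}.$$
2. The *level* of cell $j$ is the least integer $i\ge0$ with $(N_j+1)^{-1/2}\le2^it\varepsilon$. At level $i$, put
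$$\rho_i=\min\{2,\,2^ik^2t^{11/10}\varepsilon\},\qquad \eta_i=3^i\varepsilon,\qquad D_j=\{p\in\Delta:\|p-q_j\|_1\le\rho_i\}.$$
3. For each nonempty level $i$, choose $B_i\subset\mathcal A_0$ by applying Lemma A.2 to its points $q_j$ and weights $\hat w_j$, with parameters $\rho_i,\eta_i$. This choice maximizes the covered weight minus a penalty on $|B_i|$.
4. If $B_i$ does not $3\eta_i$-cover $D_j$, freeze cell $j$ with prediction $q_j$. Otherwise, draw a new tag from $B_i$ using (4) with $a=a_j$ and $D=D_j$.
5. Merge active cells that have the same new tag.

The full rule rounds the competitor once, runs several rounds, and freezes the remaining cells. Its parameters are given in Appendix A.

## 5 Conclusion

The variational formula has a distribution-free counterpart: from $n$ samples, calibration error can be removed while preserving risk, with optimal remainder of order $n^{-2/(k+2)}$. The result is statistical. Its guarantees are in expectation, its constants are large, and we do not claim that step 3 can be computed efficiently. We also do not know whether the logarithm in Corollary 3.3 is needed.

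## References

- S. Arya, G. da Fonseca and D. Mount. Optimal area-sensitive bounds for polytope approximation. *SoCG*, 2012.
- E. Berta, D. Holzmüller, M. I. Jordan and F. Bach. Rethinking early stopping: Refine, then calibrate. arXiv:2501.19195, 2025.
- E. Berta, S. Braun, F. Bach, M. I. Jordan and D. Holzmüller. V-ECE: Estimating general expected calibration errors. arXiv:2602.24230, 2026.
- J. Błasiok, P. Gopalan, L. Hu and P. Nakkiran. When does optimizing a proper loss yield calibration? *NeurIPS*, 2023.
- J. Bröcker. Reliability, sufficiency, and the decomposition of proper scores. *Q. J. R. Meteorol. Soc.*, 2009.
- E. Bronshtein and L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
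- M. Fichtl, C. Guzmán and N. Mehta. Calibeating for general proper losses: A Bregman divergence approach. arXiv:2605.17269, 2026.
- M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider and Y. Teng. Full swap regret and discretized calibration. *ALT*, 2025.
- D. Foster and S. Hart. Proper calibeating. arXiv:2605.26703, 2026.
- C. Gupta, A. Podkopaev and A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*, 2020.
- L. Hu, K. Tian and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.
- L. Hu and Y. Wu. Predict to minimize swap regret for all payoff-bounded tasks. *FOCS*, 2024.
- V. Kuleshov and S. Ermon. Estimating uncertainty online against an adversary. *AAAI*, 2017.
- A. Kumar, P. Liang and T. Ma. Verified uncertainty calibration. *NeurIPS*, 2019.
- C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.
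- Z. Sun, D. Song and A. Hero. Minimum-risk recalibration of classifiers. *NeurIPS*, 2023.

## Appendix A. Proof of the upper bound

We prove Theorem 3.1(a) first and the supporting lemmas afterwards.

We use the following moment bound for the estimate in step 1:
$$\big(\mathbf E\big[\|q_j-C_j\|_1^{11}\mid\text{cell counts}\big]\big)^{1/11}\le ck(N_j+1)^{-1/2}.\tag{5}$$
Indeed, $(N_j+k)\|q_j-C_j\|_1$ is at most $2k$ plus the sum of the absolute values of $k$ centered binomial variables. Each has $L^{11}$ norm at most $c\sqrt{N_j}$, by Hoeffding's inequality.

**Proof of Theorem 3.1(a).** Let $\Lambda$ be a large absolute constant and put $\varepsilon=(3\Lambda)^2r_n$. If $\varepsilon>1$, the uniform prediction satisfies the claim. Otherwise, define
$$\tau=2^{3k+12},\qquad T=\varepsilon^{-(k-2)/2},\qquad m=\Lambda^kT\varepsilon^{-2},$$
$$S=\max\{s\in\mathbb Z_{\ge0}:\tau^s\le\varepsilon^{-1/2}\},\qquad\varepsilon_s=2^{-s}\varepsilon,\qquad M_s=\Lambda^kT(\tau^2/8)^s.$$
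We run rounds $s=S,\dots,1$, followed by a final step numbered $0$. We show that at most $M_s$ cells are active before step $s$. Since $\tau^2\le2^{18k}$, we can choose $\Lambda$ so that $\Lambda^k$ exceeds the factors $c^k\tau^2$ needed below.

*Initialization.* Apply Lemma A.4 to $\mathcal A_0$, and then Lemma A.5 with $D=\Delta$ and $\rho=1$. This gives a set $B$ that $3\varepsilon_S$-covers $\Delta$, with
$$|B|\le c^k\varepsilon_S^{-(k-1)/2}\log(6/\varepsilon_S)\le c^kT\varepsilon^{-3/4}2^{Sk/2}\le c^kT\tau^{3/2}(\tau^2/8)^S\le M_S.$$
Here we used $\log(6/x)\le cx^{-1/4}$, $\varepsilon^{-1/2}<\tau^{S+1}$ and $2^{k/2}\le\tau^{1/2}/8$.

For each $q\in\Delta$, choose a distribution on $B$ satisfying (4) with $a=\ell_0(g(q))$ and $D=\Delta$. Taking the probability vector of least Euclidean norm makes this choice Borel in $q$. Sample all these distributions by inverse transform, using a single uniform random variable. The level sets of the resulting map $\Delta\to B$ are the initial cells, and its values are their tags. The expected tagged risk is at most $\mathrm{Risk}_{\ell_0}(g\circ f)+3\varepsilon_S$.

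*Rounds.* Round $s$ uses the parameters $(\lceil2^{-s}m\rceil,\varepsilon_s,\tau^s)$. Lemma A.1 applies, because $\tau^s\le\varepsilon_s^{-1/2}$ and $2^{-s}m\,\tau^{2s}\varepsilon_s^2=M_s$. The number of active cells after the round is at most
$$c^k\tau^{11s/6}2^{s(k-2)/2}T=c^kT(\tau^2/8)^s\le M_{s-1}.$$

*Final step.* At most $M_0=m\varepsilon^2$ cells remain active. Draw $m_0=\lceil k^2m\rceil$ fresh samples and freeze each such cell at its estimate $q_j$. For $w_j>0$, the binomial distribution satisfies $\mathbf E(N_j+1)^{-1}\le1/(m_0w_j)$. By (5) and Cauchy–Schwarz, summing over these cells,
$$\mathbf E\sup_{\ell\in\mathcal L}\sum_jw_jd_\ell(q_j,C_j)\le ck\sum_j\sqrt{w_j/m_0}\le ck\sqrt{M_0/m_0}\le c\varepsilon.$$

*Conclusion.* Since $S\le\varepsilon^{-1/2}\le m$, the total number of samples is at most
$$(k^2+3)m\le(3\Lambda)^k\varepsilon^{-(k+2)/2}\le n.$$
Let $\hat g$ equal $q_j$ on frozen cell $j$. Its coordinates are at least $1/(n+k)$. Adding the bounds of Lemma A.1 over the rounds, and using $\sum_s\varepsilon_s\le2\varepsilon$, we obtain for the final partition
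$$\mathbf E\sup_{\ell\in\mathcal L}\sum_jw_jd_\ell(q_j,C_j)\le c\varepsilon,\qquad \mathbf E\sum_jw_j\langle a_j,C_j\rangle\le\mathrm{Risk}_{\ell_0}(g\circ f)+c\varepsilon.$$
For every $\ell$,
$$\mathrm{Risk}_\ell(\hat g\circ f)=\sum_jw_j\big[H_\ell(C_j)+d_\ell(q_j,C_j)\big].$$
Each map $h\circ\hat g$ is constant on the cells, so its risk is at least $\sum_jw_jH_\ell(C_j)$. This proves (3). Since $H_{\ell_0}(C_j)\le\langle a_j,C_j\rangle$, we also obtain (2). ∎

**Lemma A.1 (One round).** *Let $0<\varepsilon\le1$ and $1\le t\le\varepsilon^{-1/2}$. Suppose that $M\le mt^2\varepsilon^2$ cells are active. After a round with parameters $(m,\varepsilon,t)$, at most $c^kt^{11/6}\varepsilon^{-(k-2)/2}$ cells are active. Conditionally on the past, the tagged risk increases by at most $c\varepsilon$ in expectation, and*
$$\mathbf E\sup_{\ell\in\mathcal L}\ \sum_{j\text{ frozen in this round}}w_jd_\ell(q_j,C_j)\le c\varepsilon.$$

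*Proof.* We have $\rho_i/\eta_i\le(2/3)^ik^2t^{11/10}$ and $\eta_i\ge\varepsilon$. Summing the bounds on $|B_i|$ from Lemma A.2 proves the first claim.

Let $i(j)$ be the level of cell $j$, and let $W_i$ be the sum of the $\hat w_j$ at level $i$. Then $W_0\le1+M/m\le2$. At level $i\ge1$, we have $N_j+1<4^{1-i}(t\varepsilon)^{-2}$. Hence $W_i\le4^{1-i}$ for all $i\ge0$, and
$$\sum_j\hat w_j\eta_{i(j)}\le16\varepsilon.$$

Put $\xi_j=(\|q_j-C_j\|_1-\rho_{i(j)})_+$, which bounds the distance from $C_j$ to $D_j$. If $\rho_{i(j)}=2$, then $\xi_j=0$. Otherwise, with $i=i(j)$, inequality (5) gives
$$\mathbf E[\xi_j\mid\text{cell counts}]\le\frac{(ck\,2^it\varepsilon)^{11}}{(2^ik^2t^{11/10}\varepsilon)^{10}}\le c\,2^i\varepsilon.$$
Therefore $\mathbf E\sum_j\hat w_j\xi_j\le c\varepsilon$.

To pass to the true weights, note that all numbers $x_j\in[0,1]$ satisfy
$$\sum_jw_jx_j\le2\sum_j\hat w_jx_j+\sum_j(w_j-2\hat w_j)_+.\tag{6}$$
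Chebyshev's inequality gives $\mathbf E(w_j-2\hat w_j)_+\le w_j\Pr(N_j<mw_j/2)\le4/m$. The last sum in (6) thus has expectation at most $4M/m\le4\varepsilon$.

For a cell that stays active, (4) gives
$$\langle\bar b_j-a_j,C_j\rangle\le\min\{1,\,3\eta_{i(j)}+\xi_j\}.$$
Merging cells with equal tags leaves the tagged risk unchanged, so (6) proves the second claim.

For a frozen cell, $d_\ell(q_j,C_j)\le\max_{p\in D_j}d_\ell(q_j,p)+\xi_j$. By Lemma A.2, simultaneously for all $\ell\in\mathcal L$,
$$\sum_{j\text{ frozen in this round}}\hat w_jd_\ell(q_j,C_j)\le\sum_j\hat w_j\big(2\eta_{i(j)}+\xi_j\big).$$
Another application of (6) proves the last claim. ∎

**Lemma A.2 (Uncovered cells are safe for every loss).** *Let $0<\rho\le2$ and $\eta>0$. Consider finitely many points $q_j\in\Delta$ with positive weights $\hat w_j$ of sum $W$. Put*
$$D_j=\{p\in\Delta:\|p-q_j\|_1\le\rho\},\qquad\delta_j(\ell)=\max_{p\in D_j}d_\ell(q_j,p).$$
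*There is a set $B\subset\mathcal A_0$ with $|B|\le c^k(\rho/\eta)^{5/3}\eta^{-(k-2)/2}$ such that, for every $\ell\in\mathcal L$,*
$$\sum_{j:\ B\text{ does not }3\eta\text{-cover }D_j}\hat w_j\,\delta_j(\ell)\le2\eta W.$$

*Proof.* We have $\delta_j(\ell)\le\min\{1,\rho\}$, so the empty set works if $\eta\ge\min\{1,\rho\}$. Assume the contrary.

Fix $\ell\in\mathcal L$. Let $V=\{(e_i-e_{i'})/2:i\ne i'\}$. For $v\in V$, smooth the entropy along $v$ by setting
$$H^v(x)=\frac1{8\rho}\int_{-4\rho}^{4\rho}H_\ell\big(x+\alpha\langle\mathbf 1,x\rangle v\big)\,d\alpha,\qquad x\in\mathbb R^k.\tag{7}$$
The integrand equals $\min_{a\in\mathcal A_\ell}\langle a+\alpha\langle a,v\rangle\mathbf 1,x\rangle$, where $|\alpha\langle a,v\rangle|\le4$. Thus $H^v$ is concave, positively homogeneous and 5-Lipschitz for $\|\cdot\|_1$. Consequently, $H^v(x)=\min_{a\in\mathcal A^v}\langle a,x\rangle$ for a compact convex set $\mathcal A^v\subset[-5,5]^k$.

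Choose $v$ uniformly in $V$, and draw an element of $\mathcal A_0+\mathcal A^v$ using Lemma A.4. Write it as $b+b'$, with $b\in\mathcal A_0$ and $b'\in\mathcal A^v$, by a fixed Borel selection. Regrets add in a Minkowski sum. Hence the regret of $b$ is at most that of $b+b'$. Moreover, the elements of $\mathcal A_0+\mathcal A^v$ with regret at most $\eta$ at $p$ include a translate of the corresponding subset of $\mathcal A^v$.

Suppose that $\delta_j(\ell)\ge\delta\ge\eta$. By Lemmas A.3 and A.4, at each $p\in D_j$, the vector $b$ has regret at most $2\eta$ with probability at least
$$c^{-k}\eta^{(k-2)/2}\sqrt{\eta\delta}/\rho.$$
By Lemma A.5, there is an integer
$$m_\delta\le c^k\log(6\rho/\eta)\,\eta^{-(k-2)/2}\rho/\sqrt{\eta\delta}$$
such that $m_\delta$ independent copies of $b$ $3\eta$-cover each such $D_j$ with probability at least $1/2$. We can take $m_\delta$ independent of $\ell$ and $j$, and nonincreasing in $\delta$. Define
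$$m_*=\frac2\eta\int_\eta^\rho m_\delta\,d\delta\le c^k\log(6\rho/\eta)(\rho/\eta)^{3/2}\eta^{-(k-2)/2}\le c^k(\rho/\eta)^{5/3}\eta^{-(k-2)/2}.$$

We now choose $B$, without reference to $\ell$. Let $\operatorname{cov}(B)$ be the total weight of the regions that $B$ $3\eta$-covers. Among finite subsets of $\mathcal A_0$, maximize
$$\operatorname{cov}(B)/W-|B|/m_*.$$
This objective is zero at the empty set and negative when $|B|>m_*$. It takes finitely many values on the remaining sets. A maximizer therefore exists and satisfies $|B|\le m_*$.

For any $\ell\in\mathcal L$ and $\delta\in[\eta,\rho]$, let $U_\delta$ be the weight of the uncovered regions with $\delta_j(\ell)\ge\delta$. By averaging, some set $B'$ of at most $m_\delta$ vectors covers at least half of this weight. Comparing $B$ with $B\cup B'$ gives $U_\delta\le2Wm_\delta/m_*$. The sum in the statement is therefore at most
$$\eta W+\int_\eta^\rho U_\delta\,d\delta\le2\eta W.\qquad\blacksquare$$

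**Lemma A.3 (Smoothing spreads a bend).** *In the preceding proof, suppose that $\delta_j(\ell)\ge\delta\ge\eta$ and $p\in D_j$. For some $v\in V$, the set $\mathcal A^v$ contains two elements of regret at most $\eta$ at $p$ whose $\|\cdot\|_\infty$-distance is at least $\sqrt{\eta\delta}/(16\rho)$.*

*Proof.* On $\mathbb R^k$, put $G(x)=\langle\ell(p),x\rangle-H_\ell(x)$ and $G_j(x)=\langle\ell(q_j),x\rangle-H_\ell(x)$. These functions are convex and nonnegative, their difference is linear, and $G(p)=G_j(q_j)=0$. Choose $q_j+z\in D_j$ with $G_j(q_j+z)\ge\delta$. Then
$$\delta\le G_j(q_j+z)+G_j(q_j-z)-2G_j(q_j)\le G(q_j+z)+G(q_j-z).$$
Both points $q_j\pm z$ have coordinate sum one and lie within $\|\cdot\|_1$-distance $2\rho$ of $p$. They therefore belong to the convex hull of $p+2\rho V$. It follows that $G(p+2\rho v)\ge\delta/2$ for some $v\in V$.

The convex function $\psi(\beta)=G(p+\beta v)$ has derivative at most $0$ for $\beta<0$, and at least $\delta/(4\rho)$ for $\beta>2\rho$, wherever the derivative exists. By (7), the function $\beta\mapsto H^v(p+\beta v)$ has a Lipschitz derivative. For almost every $|\beta|<2\rho$,
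$$-\frac{d^2}{d\beta^2}H^v(p+\beta v)=\frac{\psi'(\beta+4\rho)-\psi'(\beta-4\rho)}{8\rho}\ge\frac\delta{32\rho^2}.$$
Taking $\beta=2\rho\sqrt{\eta/\delta}\le2\rho$, we obtain
$$2H^v(p)-H^v(p+\beta v)-H^v(p-\beta v)\ge\eta/8.$$

Let $a^0,a^+,a^-\in\mathcal A^v$ be minimizers at $p$, $p+\beta v$ and $p-\beta v$. Let $\zeta$ be the sum of the regrets of $a^+$ and $a^-$ at $p$. The last inequality reads
$$\beta\langle a^--a^+,v\rangle\ge\eta/8+\zeta.$$
With $\theta=\eta/(\eta+\zeta)$, the two vectors $a^0+\theta(a^\pm-a^0)$ have regret at most $\eta$ at $p$. Since $\|v\|_1=1$, their distance is at least
$$\frac{\theta(\eta/8+\zeta)}\beta\ge\frac\eta{8\beta}=\frac{\sqrt{\eta\delta}}{16\rho}.\qquad\blacksquare$$

The next lemma is a randomized form of Dudley's construction. The random choice of inner product is what makes the constant in Theorem 3.1 independent of $k$.

**Lemma A.4 (Random projection).** *Let $\mathcal A\subset[-6,6]^k$ be nonempty, compact and convex. There is a random $b\in\mathcal A$ with the following property. If $p\in\Delta$, $0<\eta\le1$, and $a,a'\in\mathcal A$ have regret at most $\eta$ at $p$, then*
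$$\Pr(b\text{ has regret at most }2\eta\text{ at }p)\ge c^{-k}\eta^{(k-2)/2}\big(\sqrt\eta+\|a-a'\|_\infty\big).$$

*Proof.* Choose $\omega$ uniformly among the $\binom{2k}{k}\le4^k$ vectors of $k$ positive integers with sum at most $2k$. Independently, choose $z$ uniformly in $[-9,9]^k$. Let $b$ be the projection of $z$ onto $\mathcal A$ for the inner product $\langle x,y\rangle_\omega=k^{-1}\sum_i\omega_ix_iy_i$.

With probability at least $4^{-k}$, we have $\omega_i=\lfloor kp_i\rfloor+1$ for every $i$. Condition on this event and put $x_i=kp_i/\omega_i\in[0,1]$. Then $\langle\cdot,x\rangle_\omega=\langle\cdot,p\rangle$. By Cauchy–Schwarz, $\langle x,p\rangle\ge k/\sum_i\omega_i\ge1/2$. In particular, $x_l\ge1/2$ for some index $l$.

Consider the set
$$Z=\{a''-\lambda x+u:\ a''\in[a,a'],\ 1\le\lambda\le2,\ \|u\|_\infty\le\sqrt\eta\}\subset[-9,9]^k.$$
For $z=a''-\lambda x+u\in Z$, the projection inequality $\langle z-b,a''-b\rangle_\omega\le0$ gives
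$$\lambda\langle b-a'',p\rangle\le-\|b-a''\|_\omega^2+\|u\|_\omega\|b-a''\|_\omega\le\|u\|_\omega^2/4\le\eta/2.$$
Hence $b$ has regret at most $2\eta$ whenever $z\in Z$.

It remains to bound the volume of $Z$. Put $y=a'-a$ and $\mu=\max_i|y_ix_l-y_lx_i|$. The set $Z$ contains a translate of the parallelepiped spanned by any $k$ of the vectors $x,y,2\sqrt\eta\,e_1,\dots,2\sqrt\eta\,e_k$. Using $x$ with $k-1$ coordinate vectors, or $x$ and $y$ with $k-2$ of them, we get
$$\operatorname{vol}(Z)\ge(2\sqrt\eta)^{k-2}\max\{\sqrt\eta,\mu\}.$$
With $\kappa=y_l/x_l$, we have $\|y-\kappa x\|_\infty\le2\mu$. Since $|\langle y,p\rangle|\le\eta$ and $\langle x,p\rangle\ge1/2$, this implies $|\kappa|\le2\eta+4\mu$, and then $\|y\|_\infty\le2\eta+6\mu$. Thus $\sqrt\eta+\|y\|_\infty\le9\max\{\sqrt\eta,\mu\}$. Dividing the volume by $18^k$ completes the proof. ∎

**Lemma A.5 (From points to regions).** *Let $D\subset\Delta$ be nonempty, compact and convex, and contained in a $\|\cdot\|_1$-ball of radius $\rho\ge\eta>0$. Suppose that, at each $p\in D$, a random $b\in\mathcal A_0$ has regret at most $2\eta$ with probability at least $\nu>0$. Then $\lceil k\log(6\rho/\eta)/\nu\rceil$ independent copies of $b$ $3\eta$-cover $D$ with probability at least $1/2$.*

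*Proof.* By volume comparison, $D$ contains an $\eta$-net of at most $(3\rho/\eta)^k$ points. At each net point, the probability that all copies have regret above $2\eta$ is at most $(6\rho/\eta)^{-k}$. Take a union bound and use the fact that regret is 1-Lipschitz. ∎

## Appendix B. Proofs of the lower bounds

**Proof of Theorem 3.1(b).**

*The loss.* Put $\operatorname{sg}(q)=1$ if $q_1\ge q_2$, and $\operatorname{sg}(q)=-1$ otherwise. Let $\ell_1(q,y)$ equal $y_2$ in the first case and $y_1$ in the second. With $d=k-2$, define
$$s_i(q)=\min\{dq_{i+2},1\},\qquad\ell_2(q,y)=\sum_{i=1}^d\Big(\frac{s_i(q)^2}{2d}-s_i(q)y_{i+2}\Big).$$
For $k=2$, take $\ell_2=0$. Both losses are proper, since each selects an action that minimizes the expected loss under $q$. As $-1\le\ell_2\le1/2$, the loss $\ell_0=(1+\ell_1+\ell_2)/3$ belongs to $\mathcal L$.

*The distributions.* Let $\gamma=r_n/40000$ and $\rho=\sqrt{128\gamma}$. For $d\ge1$, equip $\mathbb R^d$ with the norm $|s|=\|s\|_2/\sqrt d$. Choose a maximal $\rho$-separated set $s^1,\dots,s^M$ in $[1/4,1/2]^d$. A ball of radius $\rho$ has volume at most $(\sqrt{2\pi e}\,\rho)^d$, so
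$$M\ge(17\rho)^{-d}\ge n^{(k-2)/(k+2)}\ge64n\gamma^2.$$
Set $p^j=(\theta_j,\theta_j,s^j/d)\in\Delta$, where normalization forces $\theta_j\ge1/4$. For $k=2$, take $M=1$ and $p^1=(\theta_1,\theta_1)=(1/2,1/2)$. The inequality $M\ge64n\gamma^2$ still holds.

For $\sigma\in\{-1,1\}^M$, let $J$ be uniform on $\{1,\dots,M\}$, let $f(X)=p^J$, and let the mean label given $J=j$ be
$$C_j=p^j+\sigma_j\gamma(e_1-e_2).$$
For every prediction $q$,
$$d_{\ell_1}(q,C_j)=2\gamma\,\mathbb 1\{\operatorname{sg}(q)\ne\sigma_j\},\qquad d_{\ell_2}(q,C_j)=\tfrac12|s(q)-s^j|^2.\tag{8}$$
Draw $\sigma$ uniformly. Let $Q$ be the possibly randomized prediction of the rule at a fresh point $p^J$. All probabilities and expectations below include the average over $\sigma$.

*The signs cannot be learned.* Consider two sign vectors that differ only at $j$. The Kullback–Leibler divergence between the corresponding laws of the sample is
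$$\frac nM\,2\gamma\log\frac{\theta_j+\gamma}{\theta_j-\gamma}\le\frac{32n\gamma^2}M\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\Pr(\operatorname{sg}(Q)\ne\sigma_J)\ge1/4$.

*The cells cannot be merged.* Suppose that (2) holds with remainder $10^{-6}r_n\le\gamma/3$. On average, $f$ has regret $\gamma$ for $\ell_1$ and regret zero for $\ell_2$. By (8), $\mathbb E|s(Q)-s^J|^2\le4\gamma$. Let $j(q)$ index a point $s^j$ nearest to $s(q)$. Markov's inequality gives
$$\Pr(j(Q)\ne J)\le16\gamma/\rho^2=1/8.$$
For $k=2$, put $j(q)=1$, so that this probability is zero.

*Calibration fails.* For each $\sigma$, use the map $h(q)=C_{j(q)}$ in (1). It selects the correct sign whenever $j(Q)=J$. Since calibration error is linear in the loss and nonnegative for proper losses,
$$\mathbf E\,\mathcal K_{\ell_0}(Q)\ge\tfrac13\mathbf E\,\mathcal K_{\ell_1}(Q)\ge\frac{2\gamma}3\Big(\frac14-\frac18\Big)=\frac\gamma{12}>10^{-6}r_n.$$
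Thus (3) fails for some $\sigma$, already with $\ell=\ell_0$. ∎

**Proof of Proposition 3.4.** Let $o$ be the center of the triangle with vertices $e_1,e_2,e_3$. Its Euclidean inradius is $1/\sqrt6>2/5$. Take $M=20n$ distinct unit vectors $u_j$ parallel to its plane. For independent uniform signs $\sigma_j$, put
$$p^j=o+u_j/5,\qquad C_j=p^j+\sigma_ju_j/5.$$
As before, $J$ is uniform, $f(X)=p^J$, and the mean label given $J=j$ is $C_j$. Let $D$ be the disc of center $o$ and radius $1/5$ in the same plane.

Consider one action with constant loss $1/2$. For each $j$ with $\sigma_j=1$, add an action $j$ with loss
$$\tfrac12-\tfrac14\langle u_j,y-p^j\rangle\in[0,1].$$
Let $\ell_\sigma(q,\cdot)$ be the loss of an optimal action under $q$, with ties at $p^j$ resolved in favor of action $j$ when it exists. Then $\ell_\sigma\in\mathcal L$.

At $p^j$, each action $i\ne j$ is strictly worse than the constant action. The risk of $f$, averaged over $\sigma$, is therefore $1/2-1/40$. Also, $\langle u_j,p-p^j\rangle\le0$ for $p\in D$, which gives
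$$H_{\ell_\sigma}(p)\ge\tfrac12-\tfrac14\operatorname{dist}_2(p,D)\quad\text{for all }p\in\Delta.\tag{9}$$

Put $Q=\hat g(p^J)$, and call $j$ *seen* if $p^j$ occurs in the sample. With conditional expectations taken over $J$ alone, the calibrated score of $Q$ is $P+Z_1+Z_2$, where
$$P=\mathbb E[p^J\mid Q]\in D,\qquad Z_1=\tfrac15\mathbb E[\sigma_Ju_J\mathbb 1\{J\text{ seen}\}\mid Q],\qquad Z_2=\tfrac15\mathbb E[\sigma_Ju_J\mathbb 1\{J\text{ unseen}\}\mid Q].$$
We have $\mathbb E\|Z_1\|_2\le n/(5M)=1/100$.

Condition on the sample, the seen signs and the randomness of the rule. The unseen signs remain independent and symmetric, so $Z_2$ is centered at each value of $Q$. Averaging over everything, we obtain
$$\mathbb E\|Z_2\|_2^2\le\mathbb E\|P+Z_1+Z_2-Q\|_2^2\le1/400.$$
By (9), the average $\ell_\sigma$-risk of $\hat g\circ f$ is at least
$$\frac12-\frac14\Big(\frac1{100}+\frac1{20}\Big)=\Big(\frac12-\frac1{40}\Big)+\frac1{100}.$$
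Some $\sigma$ therefore satisfies the claim. ∎

## Appendix C. Proofs of the corollaries

**Proof of Corollary 3.2.** Given $F$, its empirical risk has mean absolute error at most $1/(2\sqrt n)\le r_n$ as an estimate of its risk. By (1) and (3), that risk exceeds $\mathcal R_\ell(F)$ by $\mathcal K_\ell(F)\ge0$, whose mean is at most $Ar_n$.

The smallest empirical risk of a constant is $H_\ell(\bar Y)$, where $\bar Y$ is the mean label of the third sample. Its mean absolute error as an estimate of $\mathcal U_\ell$ is at most
$$\min\{1,\mathbf E\|\bar Y-\mathbb EY\|_1\}\le\min\{1,\sqrt{k/n}\}\le(k/n)^{2/(k+2)}\le3r_n.$$
Adding these errors proves (a).

In (b), the lower bound follows from (1). For the upper bound, apply (2) conditionally on $g_n$ and use
$$\mathrm{Risk}_{\ell_0}(g_n\circ f)-\mathcal R_{\ell_0}(f)=\mathbb E\,d_{\ell_0}(g_n(f(X)),C)\le\mathbb E\|g_n(f(X))-C\|_1.\qquad\blacksquare$$

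**Proof of Corollary 3.3.** Let $L=\log(n+k)$ and $\Delta'=\{q\in\Delta:\min_iq_i\ge1/(n+k)\}$. Let $\pi(q)$ be a Borel choice of minimizer over $\Delta'$ of the expected logloss under $q$. Then $\ell_0(q)=\ell_{\log}(\pi(q))/L$ belongs to $\mathcal L$, and it equals $\ell_{\log}(q)/L$ on $\Delta'$.

For any map $h$, the map $h'=(nh+\mathbf 1)/(n+k)$ takes values in $\Delta'$. Its logloss exceeds that of $h$ by at most $\log(1+k/n)$.

Apply Theorem 3.1(a) to $\ell_0$ and the competitor $g'$. The output takes values in $\Delta'$, so (2) gives the required risk bound with remainder $ALr_n+\log(1+k/n)$. Applying the comparison between $h$ and $h'$ inside (1) gives
$$\mathcal K_{\log}(\hat g\circ f)\le L\,\mathcal K_{\ell_0}(\hat g\circ f)+\log(1+k/n),$$
so the expected calibration error is bounded by the same remainder.

Finally, $\log(1+k/n)\le5Lr_n$. If $n\ge k^2$, this follows from $k/n\le n^{-1/2}\le r_n$. If $n<k^2$, it follows from $\log(1+k/n)\le L$ and $r_n\ge k^{-4/k}\ge1/5$. ∎
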